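# SYMMETRY THRESHOLDS FOR THE DIFFERENCE EQUATIONS OF NONLINEAR HEAT GENERATION

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

Introduction
I. Symmetry on Every Grid
II. The Exponential Nonlinearity
III. Polynomials of High Degree
References

## Introduction

We study the nonnegative solutions of the finite dimensional eigenvalue problem

$$-x_{j+1}+2x_j-x_{j-1}=h^2\mu f(x_j),\quad j=1,\dots,n,\qquad x_0=x_N=0,\tag{I1}$$

where $n\ge2$, $N=n+1$, $h=2/N$ and $\mu>0$. Rauch [1971; Section 3.4] used (I1) to compute temperatures in the conducting plate of Joseph [1965]. The nonlinearities of that problem are $e^u$ and the polynomials

$$f(u)=1+u+\delta_2u^2+\dots+\delta_mu^m,\qquad \delta_l\ge0.\tag{I2}$$

Rauch tabulated only half of each solution, on the ground that the symmetry of the problem gives $x_j=x_{N-j}$. We ask when this inference is correct.

For the differential equation it is correct. For (I1), spurious positive solutions have long been known; see Allgower [1975] and Beyn and Lorenz [1982], who treat $e^u$ and $u^\alpha$. McKenna and Reichel [2007] gave counterexamples to a discrete form of the theorem of Gidas, Ni and Nirenberg [1979], and proved that bounded solutions become *approximately* symmetric as $h\to0$. Mesh-independent bounds were added by McKenna, Reichel and Verbitsky [2014]. We know of no earlier determination of the range in which symmetry is *exact*. We obtain three results.

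First, if $f$ is a polynomial of degree at most three with nonnegative coefficients, then every solution on every grid is symmetric. This covers Rauch's quadratic, and it fails in degree four.

Second, let $m_n$ be the least degree of a polynomial with nonnegative coefficients for which (I1) has an asymmetric solution for some $\mu$. Then

$$m_n\sim \pi^2n/\log n\qquad(n\to\infty).\tag{I3}$$

The same holds within the class (I2), and within the class of pure powers.

Third, let $f(u)=e^u$. Both the infimum of $\max_jx_j$ and the infimum of $\log(1/\mu)$ over all asymmetric solutions have the form

$$\frac{\pi^2n}{\log n+2\log\log n+\log(\gamma/\Lambda_*)+o(1)}.\tag{I4}$$

Here $\Lambda_*=1$ for even $n$, and $\Lambda_*=-1/\min_\alpha(\alpha^{-1}\sin\alpha)=4.603\ldots$ for odd $n$. The constant $\gamma=4G(2\pi)$ is positive, where $G$ is the unique continuous solution on $[0,2\pi]$ of

$$\xi^2G(\xi)=2\int_0^{\min(\xi,\pi)}\kappa(\sigma)G(\sigma)\,(\xi-\sigma)G(\xi-\sigma)\,d\sigma,\qquad G(\xi)=1+O(\xi^2),\tag{I5}$$

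with $\kappa(\sigma)=(\sigma/2)^2/\sin^2(\sigma/2)$. We also count the asymmetric solutions for large $n$ when $\log(1/\mu)=o(n)$. Away from bifurcation values, the count is governed by Kepler's equation.

The thresholds arise from a competition. A peak spread over about $n/m$ mesh points is pinned to the grid by a force of order roughly $e^{-\pi^2n/m}$, while the boundary conditions center it with a force of order $1/n$.

Exponentially small effects of this kind are familiar elsewhere. For $f=e^u$ the recursion is the semistandard map, central to the splitting of separatrices for the standard map (Lazutkin [1989], Gelfreich [1999]). From that work we borrow the idea of passing to a limit at a complex singularity. Proving by positivity that the resulting constant is nonzero is an idea of Suris [1994], and the use of the frequency variable follows Akylas and Yang [1995]. Exponential upper bounds for pinning in another lattice are given by Jenkinson and Weinstein [2016]. Our proofs do not use theorems from these papers. A nonrigorous quadrature of (I5) gives $\gamma\approx9.02$, so that $4\pi^3\gamma$ agrees numerically with Lazutkin's constant $1118.8\ldots$; we neither prove nor use this identification.

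Chapter I treats cubics, Chapter II treats $e^u$, and Chapter III proves (I3).

# CHAPTER I

# Symmetry on Every Grid

## 1.1 Notation

We write $\Delta y_j=y_{j+1}-2y_j+y_{j-1}$ and let $A$ be the matrix of $-\Delta$ on $R^n$ with zero boundary values. A vector is *even*, or *symmetric*, if $\zeta_{N-j}=\zeta_j$, and *odd* if $\zeta_{N-j}=-\zeta_j$. Products of vectors are taken componentwise. We denote by $\varphi[u,v]$ the first divided difference of $\varphi$, and put $t^+=\max(t,0)$. The letters $C,c$ stand for positive constants which may change from line to line.

## 1.2 Cubic nonlinearities

For an even vector $V\ge0$, let $\lambda^+(V)$ and $\lambda^-(V)$ be the maxima of $\sum V_j\zeta_j^2/\zeta^TA\zeta$ over even and odd $\zeta\neq0$, respectively. By Perron's theorem, $\lambda^+$ is also the maximum over all $\zeta$. Part (ii) below is a discrete form of a result of Huang [1999] and is proved by his deformation argument.

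**Lemma 1.2.1** (i) $\lambda^-(V)\le(1-2/N)\lambda^+(V)$.

(ii) If $V$ is positive and nondecreasing for $j\le N/2$, then $\lambda^+(V)\ge4\cos^2(\pi/2N)\,\lambda^-(V)$.

*Proof.* For $j\le l<N/2$, the entries $(j,l)$ and $(j,N-l)$ of $A^{-1}$ have difference $j(1-2l/N)$ and sum $j$. Hence an odd maximizer satisfies $\lambda^-|\zeta|\le(1-2/N)A^{-1}V|\zeta|$. Taking the inner product with $V|\zeta|$ gives (i).

In (ii) equality holds for $V\equiv1$. Put $V_\tau=1-\tau+\tau V$, and let $\zeta^\pm$ be the maximizers for $V_\tau$, positive for $j<N/2$ and normalized by $\sum V_\tau(\zeta^\pm)^2=1$. Then

$$\frac{d}{d\tau}\log\frac{\lambda^+}{\lambda^-}=\sum\frac{V-1}{V_\tau}\cdot V_\tau\left[(\zeta^+)^2-(\zeta^-)^2\right].$$

Since $\lambda^-<\lambda^+$, the Wronskian identity shows that $\zeta^-/\zeta^+$ decreases for $j\le N/2$. On this range the second factor therefore changes sign once, from negative to positive, and its total sum is zero. The first factor is nondecreasing there. Thus the derivative is nonnegative.

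**Theorem 1.2.2** If $f$ is a polynomial of degree at most three with nonnegative coefficients, then every solution of (I1) is symmetric.

*Proof.* Write $h^2\mu f=\sum c_lu^l$; the case of constant $f$ is trivial. Put $s_j=x_j+x_{N-j}$ and $w_j=x_j-x_{N-j}$, and suppose that $w\ne0$. Then $s$ is positive, even and concave. With

$$V=c_1+\tfrac12c_2s+\tfrac14c_3s^2,\qquad Q=\tfrac34c_3w^2,$$

we have $As\ge(V+Q)s$, whence $\lambda^+(V+Q)\le1$. Moreover,

$$w^TAw=\sum\left(c_1+c_2s+\tfrac34c_3s^2+\tfrac14c_3w^2\right)w^2\le\sum\left(\tfrac83V+\tfrac13(V+Q)\right)w^2 .$$

Lemma 1.2.1 now gives

$$1\le\frac{2\lambda^+(V)}{3\cos^2(\pi/2N)}+\frac13\Big(1-\frac2N\Big)\le1+\frac23\Big(\tan^2\frac{\pi}{2N}-\frac1N\Big)\le1,$$

because $N\tan^2(\pi/2N)$ decreases and equals $1$ at $N=3$. If $c_3=0$, the first inequality is strict. If $c_3>0$, then $\lambda^+(V)<\lambda^+(V+Q)$ and the second is strict. This is a contradiction.

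**Example 1.2.3** Let $n=2$ and $f(u)=1+u+6u^4$. The function $(2-t)f(t)-(2t-1)f(1)$ vanishes at $t=1$ with derivative $1$, and is negative at $t=2$. A zero $t\in(1,2)$ gives the asymmetric solution $x=(1,t)$ for a suitable $\mu$.

# CHAPTER II

# The Exponential Nonlinearity

## 2.1 Preliminaries

Let $\hat g(\xi)=\int g(t)e^{-i\xi t}dt$. Fix $\xi_0\in(\pi,2\pi)$ and an even $\chi\in C_c^\infty(-2\pi,2\pi)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\xi_0,\xi_0]$. Let $P,K,L$ be the Fourier multipliers

$$\chi,\qquad\chi\kappa,\qquad(1-\chi\kappa)/\xi^2 .$$

Their kernels are bounded and decay faster than any power, so they act on bounded holomorphic functions in horizontal strips. We have $Kg=g+(Lg)''$. Since $\Delta U$ is obtained from $U''$ by the multiplier $1/\kappa$,

$$U''=-Kg\quad\text{implies}\quad\Delta U+g=r,\qquad r:=g-Pg.\tag{2.1.1}$$

**Lemma 2.1.1** Let $g$ be bounded and holomorphic for $|\operatorname{Im}t|<Y$, where $Y\ge5$, and put $g^*(s)=\sup_{|\nu|<Y}|g(s+i\nu)|$. Then for integers $p\ge2$ and $|\operatorname{Im}t|\le1$,

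$$|r(t)|+|r'(t)|\le C_pY^pe^{-\xi_0Y}\int(1+|\operatorname{Re}t-s|)^{-p}g^*(s)\,ds .$$

*Proof.* For $|\nu|\le2$, the positive-frequency part of $r(\cdot+i\nu)$ is obtained from $g(\cdot-i(Y-1))$ by the multiplier $1_{\xi>0}(1-\chi)e^{-\xi(Y-1+\nu)}$. Its derivatives up to order $p$ have $L^1$ norms at most $C_pY^pe^{-\xi_0Y}$, which gives the required bound on its kernel. Negative frequencies are treated alike, and Cauchy's estimate handles $r'$.

**Lemma 2.1.2** Let $0<b\le1$ and $t_j=j-\theta$ with $\theta$ real. Suppose that $E_J=E_{J+1}=0$, or that $J=-\infty$ and $E_j\to0$ as $j\to-\infty$. If

$$|\Delta E_j|\le\rho_j+Cb^2e^{-b|t_j|/2}|E_j|,\qquad J<j<l,$$

then $|E_l|\le C'(1+bt_l^+)\sum_j(b^{-1}+|t_j|)\rho_j$.

*Proof.* We have $E_l=\sum_{J<j<l}(l-j)\Delta E_j$ and $l-j\le(1+bt_l^+)(b^{-1}+|t_j|)$. Apply Gronwall's inequality to $|E_j|/(1+bt_j^+)$, noting that $\sum b(1+b|t_j|)^2e^{-b|t_j|/2}$ is bounded independently of $b$ and $\theta$.

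## 2.2 An even approximate solution

The function $U_0=\log(a^2/2)-2\log\cosh(at/2)$ satisfies $U_0''=-g_0$ with $g_0=e^{U_0}$. We admit complex $a$, and set

$$\Omega=\{0<\operatorname{Re}a<a_0,\ |\operatorname{Im}a|<(\operatorname{Re}a)^2\},\qquad \Sigma_a=\{|\operatorname{Im}t|<\operatorname{Re}(\pi/a)-R\}.$$

Let $\omega=1+|\cosh(at/2)|^{-2}$ and $\|w\|=\sup_{\Sigma_a}|w|/\omega$.

**Lemma 2.2.1** For suitable $R\ge1$ and $a_0>0$ there is a function $U=U_0+w$, holomorphic in $a\in\Omega$ and $t\in\Sigma_a$, even in $t$ and real for real arguments, such that $U''=-Ke^U$ and $\|w\|\le C|a|^2$.

*Proof.* Put $s=at/2$. For small $a_0$, the image of $\Sigma_a$ is a slightly rotated strip containing the unit disc. The distance $d$ from $s$ to $\pm i\pi/2$ is at least $|a|R/2$, and $\omega\asymp1+d^{-2}$. Hence $\omega(t-t')\le C(1+|t'|)^2\omega(t)$ for real $t'$, and $L$ is bounded in our norm.

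For even $\zeta$ put $q=2\zeta/\cosh^2s$, $v_1=\tanh s$, $v_2=1-s\tanh s$, and

$$T\zeta=v_1\int_0^sv_2q+v_2\int_s^\infty v_1q .$$

Then $v=T\zeta$ is even and satisfies $v''+g_0v=g_0\zeta$ in the variable $t$. We claim that $\|T\zeta\|\le C\|\zeta\|$. For $\operatorname{Re}s\ge1$ this follows from the exponential decay of $q$. For $|\operatorname{Re}s|\le1$ and $\operatorname{Im}s\ge0$, let $v_3=v_2+\frac{i\pi}2v_1=O(d^2)$ and write

$$T\zeta=v_1\int_0^sv_3q-v_3\int_0^sv_1q+v_2\int_0^\infty v_1q .$$

A point $\sigma$ of the segment $[0,s]$ has distance at least $c(d+|s-\sigma|)$ from $i\pi/2$. The three terms are therefore at most $C\|\zeta\|$ times $d^{-2}$, $d^{-2}$ and $d^{-1}$. Evenness completes the claim. These constants do not depend on $R$.

With $g=g_0e^w$, it suffices to solve

$$w=T(Lg-e^w+1+w)-Lg.$$

On the ball $\|w\|\le C_1|a|^2$ we have $|w|\le CC_1(|a|^2+R^{-2})$, and the same bound holds for $|g_0|$. Moreover $\|g_0\|\le|a|^2$. Choosing first $C_1$, then $R$ large and $a_0$ small, we obtain a contraction of the ball into itself. The iterates starting from $0$ are holomorphic in $(a,t)$ and converge locally uniformly.

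In this chapter $g=e^U$, and $\eta$ denotes any quantity of the form $C|a|^{-C}e^{-\pi\xi_0/|a|}$. Thus $\eta^2=o(e^{-2\pi^2/|a|})$. For $|\operatorname{Im}t|\le1$, the two lemmas above and Cauchy's estimate give

$$\begin{gathered}U=\mp at+\log(2a^2)+O(|a|^2+e^{-|at|/2})\quad(\pm\operatorname{Re}t\ge0),\qquad U'=-a\tanh(at/2)+O(|a|^3),\\ |g|\le C|a|^2e^{-0.9|at|},\qquad|r|+|r'|\le\eta(1+|t|)^{-3}.\end{gathered}\tag{2.2.1}$$

Since $U''$ decays rapidly, $U(t)\pm at$ tends to a limit $c(a)=\log(2a^2)+O(|a|^2)$ as $\operatorname{Re}t\to\pm\infty$.

**Lemma 2.2.2** There is a constant $\Theta>0$ such that, as $a\to0$ in $\Omega$, uniformly for $|\operatorname{Im}\theta|<1$,

$$\sum_{j\in\mathbb Z}(rU')(j-\theta)=2\Theta e^{-2\pi^2/a}(\sin2\pi\theta+o(1)).$$

*Proof.* Put $q=rU'$ and $\tau=t+i\pi/a$. On the line $\operatorname{Im}\tau=R+1$ we have $|g|+|r|\le C|\tau|^{-2}$ and $|U'|\le C$. Since $q$ is odd, Poisson's formula and a shift of contour show that the sum equals

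$$-2i\hat q(2\pi)\sin2\pi\theta+O(e^{-4\pi^2/|a|}),\qquad \hat q(2\pi)=e^{-2\pi^2/a}\int_{\operatorname{Im}\tau=R+1}qe^{-2\pi i\tau}d\tau .$$

By Montel's theorem, every sequence $a\to0$ has a subsequence along which $w\to w_*=O(\tau^{-2})$ on $\operatorname{Im}\tau>R$. Then

$$g\to g_*=-2\tau^{-2}e^{w_*},\qquad U'\to p_*=-2/\tau+w_*',\qquad g_*'=p_*g_*,\qquad p_*'=-Kg_* .$$

Take Fourier transforms along $\operatorname{Im}\tau=R+1$. Moving the line upward shows that $\hat g_*=0$ for $\xi\le0$. For $\xi>0$ write $\hat g_*=4\pi\xi G_\chi(\xi)$. The transform of $-2\tau^{-2}$ is $4\pi\xi$, and the remainder $O(\tau^{-4})$ may be integrated along $\operatorname{Im}\tau=1/\xi$. Thus $G_\chi=1+O(\xi^2)$. The two differential equations give $\hat p_*=4\pi i\chi\kappa G_\chi$ for $\xi>0$, $\hat p_*=0$ for $\xi<0$, and

$$\xi^2G_\chi(\xi)=2\int_0^\xi(\chi\kappa G_\chi)(\sigma)\,(\xi-\sigma)G_\chi(\xi-\sigma)\,d\sigma.\tag{2.2.2}$$

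This equation has only one continuous solution of the form $1+O(\xi^2)$. Indeed, if $D$ is the supremum of $\xi^{-2}|G_1-G_2|$ over $(0,\epsilon]$, then (2.2.2) gives $D\le(\frac23+O(\epsilon))D$. Gronwall's inequality applies beyond $\epsilon$. Hence $G_\chi$ is real and independent of the subsequence. It is positive, since the right side of (2.2.2) would be positive at a first zero.

By dominated convergence and the convolution theorem, $e^{2\pi^2/a}\hat q(2\pi)\to i\Theta$, where

$$\Theta=8\pi\int_0^{2\pi}(1-\chi(\xi))\,\xi G_\chi(\xi)\,(\chi\kappa G_\chi)(2\pi-\xi)\,d\xi>0.\tag{2.2.3}$$

## 2.3 Solutions on the whole lattice

**Theorem 2.3.1** For small $a\in\Omega$ and $|\operatorname{Im}\theta|<1$, the equation $\Delta y_j+e^{y_j}=0$, $j\in\mathbb Z$, has exactly one solution

$$y_j(a,\theta)=U(j-\theta)+E_j,\qquad E_j\to0\ \text{ as }j\to-\infty.$$

It is holomorphic in $(a,\theta)$. We have $E_j=O(\eta)$ for $j\le\operatorname{Re}\theta$ and $E_j=S\cdot(j-\theta)+O(\eta)$ for $j\ge\operatorname{Re}\theta$, where

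$$S=8\pi^3\gamma\,a^{-1}e^{-2\pi^2/a}(\sin2\pi\theta+o(1))\qquad(a\to0).\tag{2.3.1}$$

*Proof.* Let $g_j,r_j,r_j',p_j$ be the values of $g,r,r',U'$ at $j-\theta$, and put $t_j=j-\operatorname{Re}\theta$. The equation reads

$$\Delta E_j=-r_j-g_j(e^{E_j}-1).$$

Start with $E_J=E_{J+1}=0$. As long as $|E_j|\le1+|at_j|/4$, Lemma 2.1.2 applies with $b=|a|$ and gives $|E_j|\le\eta(1+t_j^+)$. By induction the proviso always holds. Montel's theorem yields a holomorphic limit as $J\to-\infty$, for which

$$E_l=\sum_{j<l}(l-j)\Delta E_j,\qquad\sum(1+|t_j|)|\Delta E_j|\le\eta .$$

This gives the stated form of $E_j$ with $S=\sum\Delta E_j$. Uniqueness follows from Lemma 2.1.2 with $\rho=0$.

Differentiating (2.1.1) gives $\Delta p_j+g_jp_j=r_j'$. Since $p_j\to-a$ rapidly as $j\to+\infty$, summation by parts shows that

$$-aS=\sum(p_j\Delta E_j-E_j\Delta p_j)=-\sum p_jr_j-\sum p_jg_j(e^{E_j}-1-E_j)-\sum E_jr_j' .$$

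The last two sums are $O(\eta^2)$. By Lemma 2.2.2, we obtain (2.3.1) with $2\Theta$ in place of $8\pi^3\gamma$.

It remains to identify $\Theta$. Every real solution with small slope $a>0$ at $-\infty$ approaches a straight line there, and hence equals $y(a,\theta)$ for exactly one real $\theta$. Its slope at $+\infty$ is $-a+S$. Thus $\sup_\theta S$, and with it $\Theta$, does not depend on $\chi$.

Now let $\chi$ tend to the indicator of $[-\pi,\pi]$, with support in $[-3\pi/2,3\pi/2]$. On $[0,\pi]$ all the $G_\chi$ coincide and solve (I5). On $[\pi,2\pi]$, both (2.2.2) and (I5) are linear Volterra equations with bounded kernels. Hence (I5) has a unique solution $G$, and $G_\chi\to G$ uniformly. Comparing (2.2.3) with (I5) at $\xi=2\pi$, we find $\Theta=16\pi^3G(2\pi)=4\pi^3\gamma$.

## 2.4 Counting the asymmetric solutions

Let $f(u)=e^u$, $\ell=-\log(h^2\mu)$ and $M=\max x_j$. Then $y=x-\ell$ extends to a solution of $\Delta y+e^y=0$ on $\mathbb Z$ with $y_0=y_N=-\ell$. We denote its slope at $-\infty$ by $a$, and put

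$$F(a,\theta)=y_N(a,\theta)-y_0(a,\theta).$$

**Lemma 2.4.1** Consider a sequence of asymmetric solutions with $N\to\infty$ and either $M=o(N)$ or $\ell\le o(N)$. Then $a\to0$ and eventually $a\ge(\log N)^{-2}$. Moreover,

$$|\theta-N/2|\le C/a+N\eta,\qquad\ell=a\theta+O(\log(1/a)),\qquad M=\ell+O(\log(1/a)).$$

*Proof.* Let $\beta=e^{\max y}$. Then $\beta\le2M$ and $M=\ell+\log\beta$, so $M=o(N)$ in either case.

Let $d_1\le d_2\le\cdots$ be the successive drops of $y$ on one side of its maximum. Since $d_2=d_1+\beta e^{-d_1}\ge\min(\beta,1)$, the longer side gives $M\ge(N/2-1)\min(\beta,1)$. Hence $\beta\to0$. Also $d_2\le2\beta$. For $l\ge2$, the difference $d_{l+1}^2-d_l^2$ is at most three times the integral of $e^v$ over the $l$-th drop. Therefore $a^2\le4\beta^2+3\beta\to0$, and $y=y(a,\theta)$.

A real zero $\theta$ of $F$ requires $y_1>y_0$ and $y_{N-1}>y_N$. By (2.2.1) it lies in $[-1,N+1]$.

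Suppose that $a<(\log N)^{-2}$, so that $N\eta=o(a^2)$. On that interval, Cauchy's estimate gives

$$\partial_\theta F=a\tanh\frac{a\theta}2+a\tanh\frac{a(N-\theta)}2+O(a^3+N\eta)>0 .$$

Thus $F(a,\cdot)$ has at most one zero. With $j_0=\lfloor N/2\rfloor$, the difference $y_{j_0+1}-y_{N-j_0-1}$ has opposite signs at $\theta=N/2\pm3$. Where it vanishes, $y$ agrees with its reflection at two consecutive points and is therefore symmetric. So the only zero of $F(a,\cdot)$ gives a symmetric solution, contrary to hypothesis.

The remaining estimates follow on inserting (2.2.1) into $F=0$, $\ell=-y_0$ and $M=\ell+\max y$.

**Theorem 2.4.2** Let $f(u)=e^u$, let $n\to\infty$ through integers of one parity, and let $\mu=\mu_n\in(0,1)$ satisfy $\log(1/\mu)=o(n)$. Put

$$z=\pi^2n/\log(1/\mu),\qquad\Lambda=\gamma nz^2e^{-z}.$$

(i) Suppose that $\Lambda\to\Lambda_0<\infty$ and that all real roots of

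$$\alpha=(-1)^n\Lambda_0\sin\alpha\tag{2.4.1}$$

are simple. Then for large $n$ the number of asymmetric solutions of (I1) equals the number of nonzero real roots of (2.4.1).

(ii) If $\Lambda\to\infty$, the number of asymmetric solutions is asymptotic to $2\Lambda/\pi$.

*Proof.* Where $z>20\log^2N$, Lemma 2.4.1 excludes asymmetric solutions, and $\Lambda\to0$. We may therefore assume that $z\le20\log^2N$. Then $\bar a=2\ell/N$ satisfies $\bar a\to0$ and $2\pi^2/\bar a=z+o(1)$.

Consider the region

$$|a-\bar a|\le\bar a^3,\qquad|\operatorname{Re}\theta-N/2|<N\bar a^3,\qquad|\operatorname{Im}\theta|<1 .$$

By Lemma 2.4.1 it contains the parameters of all asymmetric solutions. In it,

$$y_0+\ell=(\bar a-a)N/2+O(N\bar a^4).$$

By Rouché's theorem, the equation $y_0=-\ell$ has exactly one solution $a=a(\theta)=\bar a+O(\bar a^4)$. It is holomorphic in $\theta$ and real for real $\theta$. By (2.2.1) and Theorem 2.3.1,

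$$F=a(2\theta-N)+S\cdot(N-\theta)+O(\bar a^2).$$

Hence, with $\alpha=\pi(2\theta-N)$,

$$\pi F/a=\alpha-(-1)^n\Lambda\sin\alpha+o(1+\Lambda)\tag{2.4.2}$$

uniformly for $|\operatorname{Re}\alpha|<2\pi N\bar a^3$ and $|\operatorname{Im}\alpha|<2\pi$. Note that $1+\Lambda=o(N\bar a^3)$.

In case (i), Hurwitz's theorem puts the real zeros of $F$ in one-to-one correspondence with the real roots of (2.4.1). In case (ii), divide (2.4.2) by $\Lambda$ and apply Hurwitz's theorem between consecutive extrema of the sine. For fixed $\epsilon>0$, each such interval contains one zero when $|\alpha|\le(1-\epsilon)\Lambda$, none when $|\alpha|\ge(1+\epsilon)\Lambda$, and a bounded number otherwise. The total is $(2/\pi+o(1))\Lambda$.

Finally, as $j\to-\infty$,

$$y_{N-j}=(a-S)(j-N+\theta)+c(a)+O(\eta).$$

The reflected solution thus has parameters $a-S$ and $N-\theta+O(a)$, and reflection sends $\alpha$ to $-\alpha+o(1)$. In both cases exactly one zero of $F$ has $\alpha=o(1)$. It gives a symmetric solution, and no other zero does.

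**Corollary 2.4.3** For $f(u)=e^u$, the infima of $M$ and of $\log(1/\mu)$ over all asymmetric solutions are given by (I4).

*Proof.* For $\Lambda_0<\Lambda_*$, the only root of (2.4.1) is $0$, and it is simple. For $\Lambda_0$ slightly larger than $\Lambda_*$ there are nonzero roots, and all roots are simple. Along any sequence of asymmetric solutions on which $M$ or $\log(1/\mu)$ is at most $Cn/\log n$, Lemma 2.4.1 gives $\pi^2n/M=z+o(1)$. By Theorem 2.4.2, both infima are therefore determined by $\gamma nz^2e^{-z}=\Lambda_*+o(1)$. Solving for $z$ gives (I4).

# CHAPTER III

# Polynomials of High Degree

## 3.1 A priori estimates

Fix $\epsilon\in(0,1)$ and put $m=\lfloor(1-\epsilon)\pi^2N/\log N\rfloor$. Let $f$ have nonnegative coefficients and degree at most $m$, and let $x\ne0$ solve (I1). In Sections 3.1–3.3 all estimates depend only on $\epsilon$, and $N$ is large.

The vector $y=m(x/\max x-1)$ satisfies

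$$\Delta y_j+\varphi(y_j)=0,\qquad y_0=y_N=-m,\qquad\varphi(v)=\sum_{l=0}^mc_l(1+v/m)^l,\quad c_l\ge0 .$$

Let $y_k=0$, where we may assume that $k\le N/2$. Put $\beta=\varphi(0)$ and $a=\sqrt{2\beta}$. Define the drops $d_j=y_{j-1}-y_j$ for $j>k$ and $d_j=y_{j+1}-y_j$ for $j<k$. We have

$$\beta(1+v/m)^m\le\varphi(v)\le\beta\quad(-m\le v\le0),\qquad\varphi^{(p)}(v)\le\beta e^v\quad(v\ge0).$$

**Lemma 3.1.1** We have $d_j\le4m/N$ for $j>k$, $d_j\ge\beta/2$ for $|j-k|\ge2$, and $k\to\infty$. Moreover,

$$N^{-1}\le a\le(2+o(1))\,m/N,$$

$$|\varphi^{(p)}(v)|\le C(1+|v|)^{-p-1},\qquad p=0,1,2,\quad-m-1\le v\le1.$$

*Proof.* The sequence $d_{k+1},\dots,d_N$ is nonnegative, nondecreasing and concave, with sum $m$. Hence $d_N\le2m/(N-k)\le4m/N$. From $\beta(1-4/N)^m\le\varphi(y_{k+1})\le d_{k+2}$ we get $\beta=o(1)$. Since $y_{k\pm1}\ge-\beta$, it follows that $d_{k\pm2}\ge\varphi(-\beta)\ge\beta/2$. The inequality $m\le\beta k^2$ gives $k\to\infty$ and $a\ge1/N$.

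Next,

$$\int_{-m}^0\varphi\le\sum_{j>k}\varphi(y_{j-1})d_j\le d_N(\beta+d_N)\le1 .$$

For $-m\le v\le0$, Taylor's formula at $v$ bounds this integral below by $\varphi^{(p)}(v)|v|^{p+1}/(p+1)!$. For $|v|\le1$ we use $\varphi^{(p)}\le e\beta$, and for $v<-m$ we use $|\varphi^{(p)}(-m-s)|\le\varphi^{(p)}(-m+s)$. This proves the derivative bounds.

For the upper bound on $a$ we may suppose that $a\ge m/N$. Put $J=k+\lfloor\sqrt N\rfloor$. Then $y_J\to-\infty$, and $d_{J+1}\le m/(N-J)\le(2+o(1))m/N$. On the other hand,

$$d_{J+1}^2\ge2\sum_{k<j\le J}\varphi(y_j)d_j\ge2\beta\sum_{k<j\le J}(1+y_j/m)^md_j\ge(1-o(1))a^2,$$

since the last sum is a Riemann sum of mesh $o(1)$ for $\int_{-\infty}^0e^vdv$.

Choose $\delta\in(0,\frac12)$ with $(1-\delta)^2>(1+\delta)(1-\epsilon)$, and put

$$\xi_0=2\pi(1-\delta),\qquad b=(1+\delta)a,\qquad Y=(1-\delta)\pi/b.$$

We use the multipliers of Section 2.1 with this $\xi_0$. The symbol $\eta$ now denotes any quantity $Ca^{-C}(e^{-\xi_0Y}+e^{-m^{1/3}})$. Lemma 3.1.1 gives $\xi_0Y\ge(1+c)\log N$, and hence

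$$N\eta\to0.\tag{3.1.1}$$

Factors $\log N$ and $N/m$ are $O(1/a)$ and can be absorbed in $\eta$.

## 3.2 An even approximate solution

We first modify $\varphi$ near and below $-m$. Put $H=m^{3/5}$ and

$$\sigma(u)=H\log(1+e^{u/H}),\qquad\tilde\varphi(v)=\varphi(\sigma(v+m)-m).$$

Then $\tilde\varphi\ge0$ on the real axis, and Lemma 3.1.1 gives

$$|\tilde\varphi-\varphi|+|\tilde\varphi'-\varphi'|\le CHm^{-2}e^{-(v+m)/2H},\qquad-m-1\le v\le\tfrac12.\tag{3.2.1}$$

For fixed $C_0$ and large $N$, the function $\tilde\varphi$ is holomorphic in the parabolic region

$$\Pi=\{(\operatorname{Im}v)^2<C_0(C_0-\operatorname{Re}v)\}.$$

Indeed, if $u=v+m$ and $|\operatorname{Re}u|\le H$, then $|\operatorname{Im}u|<H$. Elsewhere $\sigma(u)$ continues as $H\log(1+e^{u/H})$ on the left and as $u+H\log(1+e^{-u/H})$ on the right. For $\operatorname{Re}u\le m/4$ we have $|\sigma|\le m/2$, and for $\operatorname{Re}u\ge m/4$ we have

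$$|\sigma|-m\le\operatorname{Re}v+2C_0(C_0-\operatorname{Re}v)/m+o(1).$$

Since $|\tilde\varphi(v)|\le\varphi(|\sigma|-m)$, it follows that on $\Pi$

$$|\tilde\varphi(v)|\le(1+o(1))\beta e^{(\operatorname{Re}v)^+},\qquad|\tilde\varphi(v)|\le\frac C{1+|\operatorname{Re}v|}+\frac Cm.\tag{3.2.2}$$

**Lemma 3.2.1** There are an even real function $U$ and a number $\theta\in[k-1,k+1]$ such that $U(j-\theta)=y_j$ for $j=k,k+1$, and

$$|U''|\le C\beta,\qquad U(t)\le C-ca|t|,\qquad U'(t)\le-c\beta\quad(t\ge1).$$

Moreover $r=\Delta U+\tilde\varphi(U)$ satisfies $|r|+|r'|\le\eta/(1+|t|)$ for $|t|\le N+1$.

*Proof.* Let $B(\nu)=-2\log\cos(b\nu/2)$, so that $B''=(1+\delta)^2\beta e^B$ and $B\le C$ for $|\nu|<Y$. Let $\mathcal K$ consist of the even holomorphic functions $g$ on $|\operatorname{Im}t|<Y$ which are nonnegative on the real axis and satisfy $|g(s+i\nu)|\le B''(\nu)$. This set is convex, and it is compact for locally uniform convergence.

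Given $g\in\mathcal K$ and $\vartheta\in[-1,1]$, put

$$W(t)=-\int_0^t(t-\tau)g(\tau)\,d\tau,\qquad U=W-Lg-(W-Lg)(\vartheta).$$

Then $U''=-Kg$, $U(\vartheta)=0$ and $U=W+O(\beta)$. On the real axis, $W\le0$ and $W'^2\le b^2|W|$. Taylor's formula in the vertical direction gives

$$\operatorname{Re}U(s+i\nu)\le W(s)+B(\nu)+C\beta,\qquad|\operatorname{Im}U(s+i\nu)|\le Y|W'(s)|+C.\tag{3.2.3}$$

Thus $U$ takes its values in $\Pi$ for a suitable $C_0$, and (3.2.2) shows that $\tilde\varphi(U)\in\mathcal K$.

Map $(g,\vartheta)$ to the pair consisting of $\tilde\varphi(U)$ and the point of $[-1,1]$ nearest to $\vartheta-U(1-\vartheta)+y_{k+1}$. This map is continuous, so the Schauder–Tychonoff theorem gives a fixed point. There $g=\tilde\varphi(U)=\beta(1+o(1))$ on $[-2,2]$. By Cauchy's estimate, $(Lg)'$ and $(Lg)''$ are $o(\beta)$ on the real axis. Consequently,

$$U(1-\vartheta)-y_{k+1}=d_{k+1}+\beta(\vartheta-\tfrac12)+o(\beta),\qquad0\le d_{k+1}\le\beta .$$

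This expression is positive at $\vartheta=1$ and negative at $\vartheta=-1$. The fixed point is therefore interior, and the expression vanishes. We take $\theta=k+\vartheta$.

For real $|t|\le1/a$ we have $U\ge-C$, and hence $g\ge c\beta$. Since $W$ is concave, $W\le C-ca|t|$, and the bounds on $U$ follow. By (3.2.2) and (3.2.3), $g^*(s)\le C/(1+a|s|)+C/m$. Lemma 2.1.1 and (2.1.1) give the bound on $r$.

## 3.3 The symmetry theorem

**Lemma 3.3.1** Suppose that $|j_0-k|\le2$, $l\le N$, $E_{j_0}=E_{j_0+1}=0$, and

$$\Delta E_j+q_jE_j=\rho_j,\qquad j_0<j<l.$$

Assume that $|q_j|\le1$, and that $0\le q_j\le\varphi[y_{j-1},y_j]$ for $j\ge k+5$. Then $|E_l|\le C\sum_{j_0<j<l}(l-j)|\rho_j|$. The corresponding statement holds to the left of $k$.

*Proof.* For $j\ge k+2$ the drops are positive and satisfy $\Delta d_j+\varphi[y_{j-1},y_j]d_j=0$. Let $\Gamma$ be the homogeneous solution with $\Gamma_j=0$ and $\Gamma_{j+1}=1$. If $j\ge k+4$, the Wronskian of $\Gamma$ and $d$ shows that $\Gamma/d$ increases. Hence $\Gamma$ is positive and concave, and $0\le\Gamma_l\le l-j$. For the finitely many earlier starting points, $\Gamma$ is a combination with bounded coefficients of the solutions starting at $k+4$ and $k+5$. Variation of constants completes the proof.

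**Theorem 3.3.2** For each $\epsilon\in(0,1)$ there is an $n_0$ with the following property. If $n\ge n_0$ and $f$ is a polynomial with nonnegative coefficients of degree at most $(1-\epsilon)\pi^2n/\log n$, then every solution of (I1), for every $\mu>0$, is symmetric.

*Proof.* We first compare $y$ with $u_j=U(j-\theta)$. The difference $E=y-u$ vanishes at $k$ and $k+1$, and

$$\Delta E_j+\varphi[y_j,u_j]E_j=-Z(j-\theta),\qquad Z=r+(\varphi-\tilde\varphi)(U).$$

We proceed outward from $k$, under the induction hypothesis that $|E_j|\le\frac12$, and $|E_j|\le d_j$ when $|j-k|\ge2$. By the convexity of $\varphi$ on $[-m,0]$, Lemma 3.3.1 applies. By (3.2.1),

$$|Z(j-\theta)|\le\frac\eta{1+|j-k|}+CHm^{-2}e^{-(y_j+m)/2H}.\tag{3.3.1}$$

On the right, concavity gives $y_j+m\ge m(N-j)/N$. The last term of (3.3.1) therefore contributes at most $CH^3m^{-2}(N/m)^2=o(m/N)$ to the sum in Lemma 3.3.1, and at most $\eta$ while $y_j\ge-m/2$. The left side is treated alike. Hence

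$$|E_j|\le\eta|j-k|\quad\text{if }y_j\ge-m/2,\qquad|E_j|=o(m/N)\quad\text{for all }j.\tag{3.3.2}$$

Now $d_j\ge\beta/2$ for $|j-k|\ge2$, and $d_j\ge m/2N$ where $y_j\le-m/2$. By (3.1.1), $E_j=o(d_j)$, and the induction closes.

Next we locate the peak. Let $|j-k|\ge3$. From $E_j=o(d_j)$, $|U''|\le C\beta$ and $U'\le-c\beta$, we see that $-U'(t)\asymp d_j$ whenever $t$ is within $\frac12$ of $|j-\theta|$. Consequently,

$$y_j=U(t_j),\qquad t_j=|j-\theta|+o(1).$$

Since $U$ is strictly decreasing on $[1,\infty)$, the equality $y_0=y_N$ gives $\theta=N/2+o(1)$. Thus $j_0=\lfloor N/2\rfloor$ equals $k$ or $k+1$. For $j\ge k+5$ we have $t_{N-j}=t_j+o(1)>t_{j-1}$, so $y_{N-j}\le y_{j-1}$. Therefore $q_j=\varphi[y_j,y_{N-j}]$ satisfies the hypotheses of Lemma 3.3.1.

Finally, suppose that the odd sequence $w_j=y_j-y_{N-j}$ is not zero. It satisfies $\Delta w_j+q_jw_j=0$ and $w_N=0$. Also $w_{j_0+1}\neq0$, since otherwise $w$ would vanish at two consecutive points. We compare $w$ with the odd sequence

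$$\psi_j=\int_0^1U'\big(j-\theta-\tau(N-2\theta)\big)\,d\tau .$$

We have $|\psi_j|\le C$ for $j\ge j_0$, and $|\psi_N|\ge cd_N\ge cm/N$. Differentiating $\Delta U+\varphi(U)=Z$ and averaging, we obtain

$$\Delta\psi_j+q_j\psi_j=\rho_j:=\int_0^1Z'\big(j-\theta-\tau(N-2\theta)\big)\,d\tau+\big(q_j-\varphi[u_j,u_{N-j}]\big)\psi_j .$$

The integral obeys the bound (3.3.1). By Lemma 3.1.1, the last term is at most

$$C(1+|y_j|)^{-3}(|E_j|+|E_{N-j}|).$$

Where $y_j\ge-m/3$, this is at most $\eta/(1+j-k)$, by (3.3.2) and $U\le C-ca|t|$. Elsewhere it is at most $Cm^{-3}$. Hence $\sum(N-j)|\rho_j|=o(m/N)$.

By oddness, $\psi-(\psi_{j_0+1}/w_{j_0+1})w$ vanishes at $j_0$ and $j_0+1$. Its value at $N$ is $\psi_N$. Lemma 3.3.1 gives $\psi_N=o(m/N)$, which is a contradiction.

## 3.4 Sharpness of the constant

**Theorem 3.4.1** Let $\epsilon>0$ and $m=\lceil(1+\epsilon)\pi^2n/\log n\rceil$. For large $n$, each of the nonlinearities $(1+u/m)^m$ and $u^m$ admits an asymmetric positive solution of (I1) for some $\mu$.

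*Proof.* We return to the notation of Section 2.4, with $\ell=m-1$ or $\ell=m$. Then $\Lambda\ge n^{\epsilon/(1+\epsilon)}$. For real $\theta$ let $y=y(a(\theta),\theta)$, so that $y_0=-\ell$.

Put $\varphi(v)=((1+v/m)^+)^m$, and let $\tilde y$ solve $\Delta\tilde y+\varphi(\tilde y)=0$ with the same values as $y$ at $j=0,1$. We have $0\le\varphi'(v)\le e^{v+1}$, and

$$0\le e^v-\varphi(v)\le v^2e^v/m\qquad(v\le0).$$

Lemma 2.1.2, with $\rho_j=y_j^2e^{y_j}/m$ and the induction used in Theorem 2.3.1, gives

$$|\tilde y_j-y_j|\le Cm^{-1}\log^2(1/a)\,\big(1+a(j-\theta)^+\big)=o(a\Lambda),\qquad0\le j\le N.$$

By (2.4.2), on the interval $\Lambda/2\le\alpha\le\Lambda/2+2\pi$ the quantity $\pi(\tilde y_N-\tilde y_0)/(a\Lambda)$ takes values near $\frac32$ and near $-\frac12$. Hence it vanishes at some point, and there $\tilde y_0=\tilde y_N=-\ell$.

For the integer $j$ nearest to $\theta$ we have $\tilde y_j=o(a\Lambda)$, whereas $\tilde y_{N-j}\le-ca\Lambda$. Thus $\tilde y$ is asymmetric. By concavity, $\tilde y_j>-\ell$ for $0<j<N$. For $\ell=m$, the vector $x=\tilde y+m$ solves (I1) with $f=u^m$. For $\ell=m-1$, the vector $x=m(\tilde y+\ell)$ solves it with $f=(1+u/m)^m$.

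Since $(1+u/m)^m$ has the form (I2), Theorems 3.3.2 and 3.4.1 together prove (I3) for all three classes of polynomials.
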